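# Thermal-Aware Job Scheduling Beyond Homogeneous Racks: A Dichotomy Governed by the Cooling Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Damme, De Persis and Tesi reduced the steady-state energy minimization of a data center with one cooling unit and divisible workload to a linear program, assuming homogeneous racks. We determine how far this assumption can be relaxed. Fix the coefficient of performance (COP) to be any rational function that is positive and has positive slope on the operating range. If COP/(1+COP) is concave there, the problem is equivalent to a convex program for arbitrary racks. If moreover the bounds on workload and supply temperature are inactive, we find the sharp amount of heterogeneity up to which the known temperature setpoint stays optimal. For every other such curve, one rack with an arbitrarily small deviation in power per CPU can create exponentially many non-global local minima and makes the problem NP-hard. Relative error $\varepsilon$ is still attained with $O(\varepsilon^{-1/2})$ linear programs, and for these curves the exponent is optimal under the Strong Exponential Time Hypothesis.

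## I. Introduction

The energy bill of a data center depends on where its jobs run. Part of the exhaust air of each rack reaches the inlets of the others, so the placement of jobs determines how cold the supplied air must be, and colder air is more expensive to produce. When the racks differ there is a second effect: the placement that is cheapest to cool need not be the one that is cheapest to power.

Thermal-aware schedulers were developed in [2], [3], and an analytic treatment of joint computing and cooling power was given in [4]. Van Damme, De Persis and Tesi [1] showed that for homogeneous racks the joint problem is a linear program, for any increasing COP. They also showed that, if no workload constraint is active, it is optimal to keep every rack at its temperature threshold, and they designed controllers that reach this setpoint.

For heterogeneous racks, existing methods use heuristics or a search over the supply temperature [5], [6]. The hardness results that we know in this area come from discrete decisions, such as assigning servers to slots [5] or running each server at either zero or full load [7]. They do not apply to the problem of [1], whose variables are continuous and whose constraints are linear. In general optimization, a quadratic with one negative eigenvalue [8] and a product of two linear functions [9] are NP-hard to minimize over a polytope. Those reductions are free to choose the polytope, and their objectives are quadratic. Here the polytope must come from a mass-conserving airflow, and the nonlinearity is dictated by the cooling equipment.

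Our main contribution is a classification of the cooling curves, within the class of Assumption 1 below. If COP/(1+COP) is concave, standard fractional programming removes the need for homogeneity. We prove that for every other curve the problem is NP-hard, even if only one rack deviates and both the deviation and the recirculation are arbitrarily small. The key step realizes any small convex piecewise affine function as the required drop in supply temperature in such a room. Our second contribution, for the concave case, is an exact test for the optimality of an interior setpoint of [1], together with the sharp bound on heterogeneity that follows from it.

Section II recalls the model, and Section III formulates the problem and gives the upper bounds. Section IV treats the setpoint of [1]. Section V proves the lower bounds, and Section VI applies the results to common cooling curves.

**Notation:** $\mathbf 1$ is the vector of ones, $I_n$ is the identity, $\delta_{ij}$ is the Kronecker delta, and $\preccurlyeq$, $\prec$ are entrywise inequalities. The number of racks is $n$.

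## II. System model

### A. Racks and airflow

We use the model of [1]. Rack $i$ carries a real workload $D_i$ and consumes the power $P_i=v_i+w_iD_i$, with $v_i,w_i>0$. In vector form, $P(D)=V+WD$ with $W$ diagonal. The data center is *homogeneous* if $v_i$ and $w_i$ do not depend on $i$.

The airflow through rack $i$ is $f_i>0$, and a fraction $\gamma_{ij}>0$ of it recirculates to rack $j$. The outlet temperatures $T_{\rm out}\in\mathbb R^n$ and the scalar supply temperature $T_{\rm sup}$ obey

$$M\dot T_{\rm out}=-K(T_{\rm out}-\mathbf 1T_{\rm sup})+P(D),\qquad K=\rho c_p(I_n-\Gamma^T)F .$$

Here $\Gamma=[\gamma_{ij}]$, $F=\operatorname{diag}(f_i)$, $M$ is the diagonal matrix of heat capacities, and $\rho c_p$ is the volumetric heat capacity of air. Every rack receives air from the cooling unit and returns air to it, that is,

$$s:=K\mathbf 1\succ0,\qquad r:=K^T\mathbf 1\succ0 .$$

### B. Power consumption of the cooling unit

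At steady state the cooling unit removes the heat $E:=\mathbf 1^TP(D)$ and consumes $E/\mathrm{COP}(T_{\rm sup})$. The total power is therefore [1, Lemma 1]

$$\mathcal C=\frac{E}{\psi(T_{\rm sup})},\qquad \psi:=\frac{\mathrm{COP}}{1+\mathrm{COP}} .$$

Thus $\psi$ is the share of the total power that reaches the racks.

**Assumption 1.** The operating range is an interval $\mathcal T=[T_-,T_+]$ with rational endpoints $T_-<T_+$. The COP is a rational function with rational coefficients and no pole in $\mathcal T$. On $\mathcal T$ it satisfies $\mathrm{COP}>0$ and $\mathrm{COP}'>0$.

Assumption 1 is in force throughout. It gives constants $c_1,c_2$ such that

$$0<c_1\le(\log\psi)'\le c_2\quad\text{on }\mathcal T. \tag{1}$$

## III. Problem formulation

### A. Optimization problem

For a total workload $D^*$, the problem of [1] is

$$\begin{aligned}\min_{x=(T_{\rm out},T_{\rm sup},D)}\quad&\mathcal C(x)\\ \text{s.t.}\quad&\mathbf 1^TD=D^*,\quad K(T_{\rm out}-\mathbf 1T_{\rm sup})=P(D),\\ &0\preccurlyeq D\preccurlyeq D_{\max},\quad T_{\rm out}\preccurlyeq T_{\rm safe},\quad T_{\rm sup}\in\mathcal T .\end{aligned}\tag{2}$$

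The feasible set is a polytope, which we assume to be nonempty. For $0<\varepsilon\le1/2$, a feasible point is *$\varepsilon$-optimal* if its cost is at most $1+\varepsilon$ times the minimum. In complexity statements the COP and $\mathcal T$ are fixed, and the other data are rational numbers given in binary.

### B. Reduced optimization problem

The upper bounds use classical tools: the transformation of Charnes and Cooper [10] and Schaible [11], and interpolation on a grid as in Vavasis [12].

**Theorem 1.** *Let the racks be arbitrary.*

*(i) If $\psi$ is concave on $\mathcal T$, then (2) is equivalent to a convex program, and every local minimizer is global. An $\varepsilon$-optimal point can be found with $O(\log(1/\varepsilon))$ linear programs.*

*(ii) Without concavity, an $\varepsilon$-optimal point can be found with $O(\varepsilon^{-1/2})$ linear programs.*

*The implied constants depend only on the COP and $\mathcal T$.*

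*Proof.* (i) Write the constraints as $Lx\preccurlyeq b$, and substitute $t=1/E$, $\hat x=tx$. Maximizing $1/\mathcal C$ becomes

$$\max\ t\,\psi(\hat T_{\rm sup}/t)\quad\text{s.t.}\quad L\hat x\preccurlyeq tb,\quad t\mathbf 1^TV+\mathbf 1^TW\hat D=1,\quad t>0. \tag{3}$$

The objective is the perspective of a concave function, so it is concave.

If $\mathcal C(x')<\mathcal C(x)$, then the convex function $E-\mathcal C(x)\psi$ vanishes at $x$ and is negative at $x'$. It is negative on the whole segment $(x,x']$, so $x$ is not a local minimizer.

Let $G(T)$ be the least feasible $E$ with $T_{\rm sup}=T$, which is the value of a linear program. Lowering all temperatures by the same amount preserves feasibility as long as $T_{\rm sup}\ge T_-$. Hence $G$ is convex and nondecreasing on an interval $[T_-,T_{\max}]$, and one linear program gives $T_{\max}$.

Suppose that $G(T')/\psi(T')\le G(T'')/\psi(T'')=:c$ with $T'\ne T''$. By convexity, $G-c\psi\ge0$ on the side of $T''$ that does not contain $T'$. Ternary search therefore always retains a minimizer $T^*$. After $O(\log(1/\varepsilon))$ steps its interval has length at most $\log(1+\varepsilon)/c_2$. The left endpoint $T$ satisfies $G(T)\le G(T^*)$ and, by (1), $\psi(T^*)\le(1+\varepsilon)\psi(T)$. It thus gives an $\varepsilon$-optimal point.

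(ii) Since $\psi''$ is bounded, $\mathcal T$ can be split into $O(\varepsilon^{-1/2})$ equal pieces on which the chord $\hat\psi$ satisfies $|\hat\psi/\psi-1|\le\varepsilon/3$. On each piece, (3) with $\hat\psi$ in place of $\psi$ is a linear program. Here $t>0$ may be replaced by $t\ge0$, because the polytope is bounded. The best of the resulting points is within a factor $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ of the minimum. ∎

## IV. Characterization of the optimal solution

The equality constraints of (2) have exactly one solution $\bar x=(T_{\rm safe},\bar T_{\rm sup},\bar D)$ with every rack at its threshold [1, Lemmas 2 and 3]. We call it *interior* if $0\prec\bar D\prec D_{\max}$ and $T_-<\bar T_{\rm sup}<T_+$. For homogeneous racks an interior $\bar x$ is optimal [1, Theorem 2]. To treat the general case, define

$$\eta_i=\frac1{w_i},\qquad \bar\eta=\frac{\eta^Ts}{\mathbf 1^Ts},\qquad \sigma=\frac{\mathbf 1^TP(\bar D)}{\mathbf 1^Ts}\cdot\frac{\psi'(\bar T_{\rm sup})}{\psi(\bar T_{\rm sup})}.$$

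If all thresholds are equal, the first factor of $\sigma$ is $T_{\rm safe}-\bar T_{\rm sup}$.

**Theorem 2.** *Let $\psi$ be concave on $\mathcal T$ and let $\bar x$ be interior.*

*(i) The point $\bar x$ is optimal if and only if*

$$(1+\sigma)\Big(\eta_j-\sum_i\gamma_{ji}\eta_i\Big)\ \ge\ \bar\eta\Big(1-\sum_i\gamma_{ji}\Big)\qquad\text{for all }j. \tag{4}$$

*(ii) If $\sum_i\gamma_{ji}\le\beta<1$ for all $j$, then $\bar x$ is optimal whenever*

$$\frac{\max_iw_i}{\min_iw_i}\le\frac{1+\sigma}{1+\beta\sigma}. \tag{5}$$

*For every $\sigma>0$ and $\beta\in(0,1)$, this becomes false if the right-hand side is increased.*

*Proof.* (i) Parametrize the solutions of the equality constraints by $e=T_{\rm safe}-T_{\rm out}$. Then

$$P(D)-P(\bar D)=-Ke-s\,(T_{\rm sup}-\bar T_{\rm sup}).$$

Multiplying on the left by $\eta^T$ gives zero, since the total workload is fixed. Using this, and then multiplying by $\mathbf 1^T$, we obtain

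$$T_{\rm sup}-\bar T_{\rm sup}=-\frac{\eta^TKe}{\eta^Ts},\qquad E-\bar E=-r^Te+\frac{\eta^TKe}{\bar\eta}.$$

The convex function $e\mapsto E-\mathcal C(\bar x)\psi(T_{\rm sup})$ vanishes at $e=0$, and its gradient there is $(1+\sigma)K^T\eta/\bar\eta-r$. Every feasible point has $e\succcurlyeq0$, and every sufficiently small $e\succcurlyeq0$ is feasible. So $\bar x$ is optimal exactly when this gradient is nonnegative. Dividing its $j$-th entry by $\rho c_pf_j/\bar\eta$ gives (4).

(ii) Put $\beta_j=\sum_i\gamma_{ji}$ and $\eta_+=\max_i\eta_i\ge\bar\eta$. By (5), the left-hand side of (4) is at least

$$\eta_+\big(1+\beta\sigma-(1+\sigma)\beta_j\big)\ge\eta_+(1-\beta_j),$$

so (4) holds.

For sharpness, take $\Gamma=(\beta/n)\mathbf 1\mathbf 1^T$, equal flows, $w_1=\kappa w$ with $\kappa>1$, and $w_i=w$ for $i>1$. Choose $\bar T_{\rm sup}$ inside $\mathcal T$ and a common threshold that gives the prescribed $\sigma$. At this threshold all racks dissipate the same positive power. Choose the $v_i$ below this power, and choose $D^*$ and $D_{\max}$ so that the resulting point is an interior $\bar x$. For $j=1$, condition (4) reads

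$$\frac{1+(n-1)\kappa}{n}\le\frac{1+\sigma}{1+\beta\sigma}.$$

If $\kappa$ exceeds the right-hand side, this fails for large $n$. ∎

*Remark 1.* The Lyapunov argument of [1, Theorem 4] shows convergence to $\bar x$ without using homogeneity. Under the hypotheses of Theorem 2, the controllers of [1] are therefore energy optimal exactly when (4) holds.

## V. Lower bounds with one deviating rack

Fix rational numbers $v,w,D_{\max}>0$, $T_{\rm safe}\ge T_+$ and $\beta\in(0,1)$. We call a data center *almost homogeneous* if:

- all racks have idle power $v$, capacity $D_{\max}$, threshold $T_{\rm safe}$ and the same airflow;
- $w_i=w$ for $i>1$, and $w<w_1\le(1+\beta)w$;
- all row and column sums of $\Gamma$ are at most $\beta$.

The Strong Exponential Time Hypothesis (SETH) [13] states that for every $\delta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$.

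**Theorem 3.** *Suppose that $\psi$ is not concave on $\mathcal T$. For every choice of the constants above, the following hold for almost homogeneous data centers.*

*(i) For all large $N$ there is an instance with $4N+6$ racks that has $2^N$ local minimizers in different connected components of one sublevel set of $\mathcal C$. Only one of these minimizers is global.*

*(ii) It is NP-hard to decide whether the minimum of (2) is at most a given number. There is also a $c_0>0$, independent of $n$, such that it is NP-hard to find a vector within maximum-norm distance $c_0$ of an optimal workload distribution.*

*(iii) Under SETH, there is no $\delta\in(0,1/2)$ for which an $\varepsilon$-optimal point can be found in time $\varepsilon^{-1/2+\delta}$ times a polynomial in the input length.*

By Theorems 1(i) and 3(i), local minimizers are global in every data center if and only if $\psi$ is concave. This equivalence needs no complexity assumption.

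The proof has three steps. We first show that the airflow can impose a prescribed piecewise affine limit on $T_{\rm sup}$. We then encode a Boolean formula by linear inequalities. Finally, we make the limit follow a level curve of $\mathcal C$, coming very close to it only at satisfying assignments.

Throughout, $T_0$ is a fixed rational interior point of $\mathcal T$ with $\psi''(T_0)>0$. Such a point exists because $\psi$ is not concave.

### A. Design of the airflow

For an affine function $\ell_i(y)=\ell_{i0}+\sum_{j=1}^q\ell_{ij}y_j$, write $\|\ell_i\|=\sum_{j=0}^q|\ell_{ij}|$.

**Lemma 1.** *There are constants $u,c>0$ with the following property. Let $n>2q$, let $\ell_{2q+1},\dots,\ell_n$ be rational affine functions on $\mathbb R^q$ with $\|\ell_i\|\le c/n$, and let $\omega\in(0,c/n]$ be rational. One can construct in polynomial time an almost homogeneous instance with $n$ racks and a number $E_0>0$ such that, with $y=(D_1,\dots,D_q)/u$:*

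*(a) every feasible point satisfies $y\in[0,q]^q$ and*

$$E=E_0(1+\omega y_1),\qquad T_{\rm sup}\le T_0-\max_i\ell_i(y); \tag{6}$$

*(b) every $y\in[0,1]^q$ arises from a feasible point with equality in (6).*

The construction prescribes $K^{-1}$ and recovers $\Gamma$ from it. It rests on the following fact, of a kind familiar from the inverse M-matrix problem [14]. The proof is in Appendix A.

**Property 1.** Let $\alpha=\beta/40$ and $h=\alpha/n$. If all entries of $H\in\mathbb R^{n\times n}$ lie in $[h,4h]$, then $I_n-(I_n+H)^{-1}$ has positive entries, and its row and column sums are below $\beta$.

*Proof of Lemma 1.* Racks $1,\dots,q$ hold the variables, and racks $q+1,\dots,2q$ absorb the remaining workload. Each further rack is a hot spot that enforces one $\ell_i$. Set

$$u=\min\Big\{D_{\max},\frac{\alpha v}{2w}\Big\},\quad D^*=qu,\quad E_0=nv+qwu,\quad w_1=w+\frac{\omega E_0}{u}.$$

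Then $\mathbf 1^TD=D^*$ and $D\succcurlyeq0$ imply $E=E_0(1+\omega y_1)$ and $y\in[0,q]^q$. Give all racks the flow $f$ determined by

$$g:=\rho c_pf=\frac{v+3hE_0}{T_{\rm safe}-T_0}.$$

For $i\le2q$ put $H_{ij}=h$. For $i>2q$ put $H_{ij}=h(3+B_{ij})$, where

$$B_{ij}=\frac{g\ell_{ij}/h-3\omega E_0\delta_{j1}}{w_ju}\quad(j\le q),\qquad B_{ii}=\frac{g\ell_{i0}}{hv}-\sum_{j\le q}B_{ij},$$

and all other $B_{ij}$ are zero.

Both $E_0/n$ and $g$ are bounded by constants. Hence $\sum_j|B_{ij}|=O(n\|\ell_i\|+n\omega)=O(c)$ and $w_1-w=O(c)$. Choose $c$ so small that $|B_{ij}|\le1$, $w_1\le(1+\beta)w$ and $[T_0-c,T_0+c]\subseteq\mathcal T$. By Property 1, the choice $\Gamma^T=I_n-(I_n+H)^{-1}$ defines an almost homogeneous data center. Its steady-state equation is

$$g(T_{\rm out}-\mathbf 1T_{\rm sup})=(I_n+H)P .$$

For $i>2q$, the $i$-th entry on the right equals

$$P_i+3hE+h\sum_jB_{ij}P_j=v+3hE_0+g\ell_i(y)+(1+hB_{ii})wD_i .$$

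By the choice of $g$, it follows that

$$T^i_{\rm out}-T_{\rm safe}=T_{\rm sup}-T_0+\ell_i(y)+(1+hB_{ii})wD_i/g. \tag{7}$$

The last term is nonnegative, which proves (a).

For (b), take $D_j=uy_j$ and $D_{q+j}=u(1-y_j)$ for $j\le q$, and leave the hot spots idle. Put $T_{\rm sup}=T_0-\max_i\ell_i(y)$, which lies in $\mathcal T$. By (7), the hot spots respect the threshold. The other racks are no warmer than the hot spots. Indeed, $2wu\le\alpha v\le hE$, so for $j\le2q<i$,

$$g(T^j_{\rm out}-T_{\rm sup})\le v+2wu+hE\le v+2hE\le g(T^i_{\rm out}-T_{\rm sup}).\qquad∎$$

### B. Encoding a formula

Fix a rational $\mu\in[2/5,1/2)$ and put $\lambda=1-2\mu$. A *block* for a triple $(t_0,t_1,t_2)$ has auxiliary variables $z_1,\dots,z_{N-1}$, with the conventions $z_0=t_1$ and $z_N=0$. Its constraints are

$$\begin{gathered}a_k:=z_{k-1}-\mu z_k\ge0,\qquad b_k:=t_0-z_{k-1}-\mu z_k\ge0\qquad(1\le k\le N),\\ t_2=t_1-\mu(1-\mu)\sum_{k=1}^N\mu^{2k-2}z_k .\end{gathered}\tag{8}$$

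For $t_0=1$ the inequalities describe the Klee–Minty cube, which has a planar projection with $2^N$ vertices [15]. We claim no novelty for this cube or for its relation to a parabola. We need that relation in a form that tolerates violated constraints. The proof is in Appendix B.

**Lemma 2.** *If (8) holds, then*

$$t_0t_2-t_1^2=\sum_{k=1}^N\mu^{2k-2}a_kb_k. \tag{9}$$

*If each constraint in (8) is violated by at most $\nu\ge0$, then for $\xi\in[0,2]$ the number $Q=t_2-2\xi t_1+\xi^2t_0$ satisfies*

$$Q+11\nu\ge0,\qquad (t_0+4\nu)(Q+11\nu)\ge\sum_{k=1}^N\mu^{2k-2}(a_k+\nu)(b_k+\nu).$$

Consider a formula in conjunctive normal form on $X_1,\dots,X_N$, with clauses of bounded width. We assume that no clause is repeated and that no clause contains a variable twice.

Fix an integer $d\ge2$. Introduce variables $m_1,\dots,m_d$ and put $m_0=1$. The variable $m_j$ will stand in for $m_1^j$. Impose:

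1. the *main block*, for $(1,m_1,m_2)$, and the inequality $m_1\le1$;
2. for $1\le j\le d-2$, blocks for $(m_j,m_{j+1},m_{j+2})$ and for $(1-m_j,\ m_1-m_{j+1},\ m_2-m_{j+2})$;
3. for each clause, the inequality that its literals sum to at least $\lambda$, where $X_k$ is replaced by $a_k$ and $\neg X_k$ by $b_k$, both from the main block.

The second group multiplies the main block by $m_1^j$ and by $1-m_1^j$ and then linearizes, in the manner of Sherali and Adams [16]. From now on $z_k,a_k,b_k$ refer to the main block.

Collect all variables in $y\in\mathbb R^q$, with $y_1=m_1$ and $q=O(N)$. Let $\nu(y)\ge0$ be the largest violation of a constraint. It is the maximum of polynomially many affine functions of norm $O(N)$, one of which is zero.

Each satisfying assignment $X$ gives a point $y^X$ as follows. Starting from $z_N=0$, set $z_{k-1}=\mu z_k$ if $X_k=0$, and $z_{k-1}=1-\mu z_k$ if $X_k=1$. All $z_k$ lie in $[0,1]$. A false literal then has value $0$, and a true literal has value $1-2\mu z_k\ge\lambda$. By (9), the equation of the main block holds with $m_2=m_1^2$. Put $m_j=m_1^j$, and fill the other blocks with the main block scaled by $m_1^j$ or $1-m_1^j$. Thus

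$$y^X\in[0,1]^q,\qquad\nu(y^X)=0,\qquad m_j=m_1^j. \tag{10}$$

**Lemma 3.** *Let $y\succcurlyeq0$ and $\nu=\nu(y)\le1$, and put $U=m_2-m_1^2+22\nu$. Then for all $k\le N$ and $j\le d$,*

$$U\ge11\nu,\qquad(a_k+\nu)(b_k+\nu)\le5\mu^{-2N}U,\qquad|m_j-m_1^j|=O(U).$$

*The last constant depends only on $d$.*

*Proof.* Apply Lemma 2 with $\xi=m_1\in[0,2]$. The main block gives the first two claims.

Put $Q_j=m_{j+2}-2m_1m_{j+1}+m_1^2m_j$. The other blocks give $-11\nu\le Q_j\le Q_0+11\nu$, so $|Q_j|\le U$ for $0\le j\le d-2$. The errors $e_j=m_j-m_1^j$ satisfy

$$e_0=e_1=0,\qquad e_{j+2}=2m_1e_{j+1}-m_1^2e_j+Q_j .$$

The third claim follows by induction. ∎

### C. Following a level curve of the cost

Near $t=0$ define

$$\chi(t)=\psi^{-1}\big((1+t)\psi(T_0)\big)-T_0=\sum_{j\ge1}\chi_jt^j .$$

This is the rise in supply temperature that exactly pays for a relative increase $t$ in rack power. The $\chi_j$ are rational, since they come from inverting a power series with rational coefficients. Nonconcavity enters through

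$$\chi_2=-\frac{\psi''(T_0)\psi(T_0)^2}{2\psi'(T_0)^3}<0 .$$

Let $\tau\in\{0,8^{-N}\}$, and put

$$\omega=2^{-\lceil5N/(d-1)\rceil},\qquad\varepsilon_N=\omega^2\mu^{2N}N^{-2}.$$

Then $\omega^{d-1}\le32^{-N}$. Also $\omega^28^{-N}=o(\varepsilon_N)$, because $\mu^2>1/8$. Take one function $\ell_i$ for each affine piece of $\nu$, so that

$$\max_i\ell_i(y)=\omega\nu(y)-\sum_{j=1}^d\chi_j\omega^jm_j+\tau\omega^2m_1 .$$

We have $\|\ell_i\|=O(N\omega)$, and $n$ is polynomial in $N$. Hence Lemma 1 yields an instance for all large $N$. Put $\mathcal C_0=E_0/\psi(T_0)$. We say that a feasible point *encodes* the assignment in which $X_k=1$ exactly when $z_{k-1}>1/2$.

**Lemma 4.** *For all large $N$:*

*(a) every satisfying assignment is encoded by a feasible point of cost at most $(1+\varepsilon_N)\mathcal C_0$;*

*(b) every feasible point of cost at most $(1+3\varepsilon_N)\mathcal C_0$ encodes a satisfying assignment, has $\nu\le1$, and satisfies $|z_{k-1}-1/2|\ge\lambda/4$ for all $k$.*

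*Proof.* At a feasible point $0\le\omega m_1\le\omega q$, which tends to zero. So $T_c=T_0+\chi(\omega m_1)$ is defined and lies in $\mathcal T$. Put $\Phi=\chi(\omega m_1)+\max_i\ell_i(y)$. By (6),

$$\frac{\mathcal C}{\mathcal C_0}=\frac{\psi(T_c)}{\psi(T_{\rm sup})},\qquad T_c-T_{\rm sup}\ge\Phi, \tag{11}$$

with equality at the points of Lemma 1(b). Taylor expansion gives

$$\Phi=\omega\nu+\sum_{j=2}^d\chi_j\omega^j(m_1^j-m_j)+\tau\omega^2m_1+O\big((\omega m_1)^{d+1}\big). \tag{12}$$

(a) By (10) and (12), at $y^X$ we have $|\Phi|=O(\omega^28^{-N})=o(\varepsilon_N)$. The feasible point given by Lemma 1(b) encodes $X$. By (1) and (11) it satisfies $\log(\mathcal C/\mathcal C_0)\le c_2|\Phi|$, which proves the claim.

(b) By (1) and (11), the cost bound implies $\Phi\le3\varepsilon_N/c_1$. If $\nu>1$, then (12) gives $\Phi\ge\omega-O(\omega^2q^{d+1})\ge\omega/2$, a contradiction. So $\nu\le1$, and Lemma 3 applies.

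The term $j=2$ in (12) equals $|\chi_2|\omega^2(U-22\nu)$. The terms with $j\ge3$ are $O(\omega^3U)$. For large $N$ we have $\omega\ge22|\chi_2|\omega^2$, and therefore

$$\Phi/\omega^2\ \ge\ \tfrac12|\chi_2|U+\tau m_1-O(32^{-N}). \tag{13}$$

It follows that $U=O(\mu^{2N}N^{-2})$. By Lemma 3, both $\nu$ and $(a_k+\nu)(b_k+\nu)$ are $O(N^{-2})$.

For $k<N$, the bounds $b_{k+1}\ge-\nu$ and $z_{k+1}\ge0$ give $z_k\le1+\nu$. Together with $z_N=0$ this yields

$$a_k+b_k=1-2\mu z_k\ge\lambda-\nu\qquad(1\le k\le N).$$

Thus the larger of $a_k+\nu$ and $b_k+\nu$ is at least $\lambda/2$, and the smaller is $O(N^{-2})$. Consequently

$$|2z_{k-1}-1|=|a_k-b_k|\ge\lambda-O(N^{-2})\ge\lambda/2 .$$

A literal that is false under the encoded assignment has the value $\min(a_k,b_k)=O(N^{-2})$. A clause with only false literals would have sum $O(1/N)<\lambda-\nu$, contrary to the definition of $\nu$. ∎

*Proof of Theorem 3.* (i) Use the formula with no clauses, with $d=2$, $\mu=2/5$ and $\tau=8^{-N}$. Then $q=N+1$ and $\nu$ has $2N+4$ affine pieces, so $n=4N+6$.

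By Lemma 4, the feasible points of cost at most $(1+3\varepsilon_N)\mathcal C_0$ split into $2^N$ disjoint nonempty compact sets $\mathcal S_X$, one for each encoded assignment. A minimizer of $\mathcal C$ on $\mathcal S_X$ is a local minimizer of (2), because every nearby feasible point either lies in $\mathcal S_X$ or costs more than $(1+3\varepsilon_N)\mathcal C_0$.

For $X=0$ we have $y^X=0$, which gives a point of cost exactly $\mathcal C_0$. For $X\ne0$, every point of $\mathcal S_X$ has some $z_{k-1}>1/2$. The inequalities $a_j\ge-\nu$ then give $m_1\ge\mu^N/2-2\nu$. Since $U\ge11\nu$, (13) yields

$$\Phi/\omega^2\ge\tfrac12\,20^{-N}-O(32^{-N})>0$$

for large $N$. By (11), the cost exceeds $\mathcal C_0$. Hence all global minimizers lie in $\mathcal S_0$.

(ii) Use a 3-SAT formula, with $d=2$, $\mu=2/5$ and $\tau=0$. The instance is built in polynomial time. By Lemma 4, its minimum is at most $(1+\varepsilon_N)\mathcal C_0$ if and only if the formula is satisfiable.

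In that case every optimal point encodes a satisfying assignment with margin $\lambda/4$. Each $uz_{k-1}$ is the workload of a rack. A vector within $c_0=u\lambda/5$ of an optimal workload distribution therefore reveals the assignment, which can then be checked against the formula.

(iii) Suppose that such an algorithm exists for some $\delta$. Choose $d$ large and $\mu$ close to $1/2$, depending only on $\delta$, so that

$$\big(2^{5/(d-1)}/\mu\big)^{1-2\delta}\le2^{1-\delta}.$$

Given a $k$-SAT formula, build the instance with $\tau=0$ and compute an $\varepsilon_N$-optimal point. If the formula is satisfiable, this point costs at most $(1+\varepsilon_N)^2\mathcal C_0\le(1+3\varepsilon_N)\mathcal C_0$, so it encodes a satisfying assignment. Since

$$\varepsilon_N^{-1/2}\le2N\big(2^{5/(d-1)}/\mu\big)^N,$$

we decide $k$-SAT in time $2^{(1-\delta)N}\mathrm{poly}(N)$ for every fixed $k$. This contradicts SETH. ∎

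*Remark 2.* These instances use finely tuned recirculation, and their cost gaps are exponentially small. Unless P = NP, no reduction can give inverse-polynomial relative gaps, by Theorem 1(ii). The distance $c_0$ in Theorem 3(ii), however, does not shrink with $n$. This matters for the control objective of [1], which is convergence to the optimal setpoints themselves.

## VI. Case study

Differentiating twice shows that $\psi$ is concave exactly when

$$(1+\mathrm{COP})\,\mathrm{COP}''\le2(\mathrm{COP}')^2\quad\text{on }\mathcal T. \tag{14}$$

### A. The quadratic curve

The curve of [2], which serves as the example in [1], is $\mathrm{COP}(T)=0.0068T^2+0.0008T+0.458$, with $T$ in °C. For $T\ge0$, inequality (14) holds exactly from a threshold between 8.39 °C and 8.40 °C upward. If $T_-\ge8.4$ °C, every heterogeneous data center with this cooling unit reduces to a convex program.

On such a range, take a common threshold of 30 °C and an interior setpoint with $\bar T_{\rm sup}=20$ °C. Then $\sigma\approx0.204$. For $\beta=0.1$, $0.3$ and $0.5$, the bound (5) is approximately 1.18, 1.13 and 1.09. With at most 30% recirculation, the controllers of [1] thus remain optimal under a 13% spread in power per CPU, and they can fail to be optimal at 14%.

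### B. Other curves

A unit that works at a fixed rational fraction $\zeta\in(0,1]$ of the Carnot efficiency has $\mathrm{COP}(T)=\zeta T/(T_h-T)$. Here temperatures are in kelvin, and heat is rejected at a rational $T_h>T_+$. Then

$$\psi(T)=\frac{\zeta T}{T_h-(1-\zeta)T}.$$

This function is linear for $\zeta=1$ and strictly convex for $\zeta<1$. The ideal Carnot machine therefore lies exactly on the boundary of the dichotomy, and every smaller fraction falls under Theorem 3.

Theorem 3 also applies when the cooling power per unit of heat decreases linearly with the setpoint, as in [17]. In that case $\psi$ is the reciprocal of a positive, decreasing affine function, so it is strictly convex. An affine COP, on the other hand, satisfies (14).

## VII. Conclusions and future work

For homogeneous racks, the shape of the increasing cooling curve has no influence on the optimal setpoints [1]. Under Assumption 1, we have shown that it decides the complexity of the problem as soon as one rack differs. Concavity of COP/(1+COP) gives a convex program, and any failure of concavity allows exponentially many local minima and NP-hardness. In the concave case, (4) and (5) delimit the optimality of an interior setpoint of [1].

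Two questions remain. The first is whether hardness persists when each rack exchanges air with only a few neighbors, since our recirculation matrices are dense. The second is to design temperature feedback that reaches the optimum in the concave case when (4) fails.

## VIII. Appendix

### A. Proof of Property 1

The row sums of $H$ are at most $4\alpha<1/10$. Hence

$$R:=I_n-(I_n+H)^{-1}=H-H^2+H^3-\cdots,$$

and $0\le(H^k)_{ij}\le4h(4\alpha)^{k-1}$. It follows that

$$|R_{ij}-H_{ij}|\le\frac{16\alpha h}{1-4\alpha}<\frac h2 .$$

Thus $h/2<R_{ij}<9h/2$, and all row and column sums are below $9\alpha/2<\beta$. ∎

### B. Proof of Lemma 2

With $\varphi(z)=z(t_0-z)$, direct expansion gives

$$a_kb_k=\varphi(z_{k-1})-\mu^2\varphi(z_k)-\mu(1-\mu)t_0z_k .$$

Multiply by $\mu^{2k-2}$ and sum over $k$. The terms in $\varphi$ telescope to $\varphi(t_1)$, and the others sum to $-t_0(t_1-t_2)$. This proves (9).

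Now let the violations be at most $\nu$. Put $t_0'=t_0+4\nu$, $z_k'=z_k+2\nu$ for $0\le k<N$, $z_N'=0$ and $t_1'=z_0'$. Define $t_2'$ by the equation in (8). Since $\mu<1/2$,

$$a_k'\ge a_k+\nu\ge0,\qquad b_k'\ge b_k+\nu\ge0,$$

so the primed variables satisfy (8) exactly. Moreover $t_2'\le t_2+3\nu$. For $\xi\in[0,2]$ this gives

$$Q':=t_2'-2\xi t_1'+\xi^2t_0'\le Q+(3-4\xi+4\xi^2)\nu\le Q+11\nu .$$

By (9),

$$t_0'Q'=(t_0'\xi-t_1')^2+\sum_{k=1}^N\mu^{2k-2}a_k'b_k' .$$

Since $t_0'=a_N'+b_N'\ge0$, the second inequality of the lemma follows.

If $t_0'>0$, the same identity gives $Q'\ge0$. If $t_0'=0$, then $z_k'=0$ forces $a_k'=b_k'=0$ and hence $z_{k-1}'=0$. By downward induction all $z_k'$ vanish, and $Q'=0$. In both cases $Q+11\nu\ge0$. ∎
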